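# Optimal Euclidean Embeddings of Kernel Similarity Metrics for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioural metrics are used to shape representations in reinforcement learning, so it matters how many features are needed to represent them. Castro et al. (2023) showed that their kernel similarity metric (KSMe) embeds with relative error $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions when there are $n$ states. We strengthen this theorem and determine the optimal dimension when the number of states is unrestricted. With rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$, KSMe takes values in $[0,H]$. We prove that, for small $\delta$, the worst-case dimension needed to reproduce it within $\delta H$ is $\Theta(H\delta^{-2/3})$. The upper bound is explicit, and the lower bound holds for arbitrary nonlinear embeddings. Our embeddings also represent the value function exactly. Finally, we give a counterexample to the published additive value function bound for KSMe, and replace it with a sharp bound that has no additive term.

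## 1 Introduction

An agent in a large state space $\mathcal X$ usually predicts values from an embedding $\phi:\mathcal X\to\mathbb R^m$. One way to train $\phi$ is to make distances between embedded states match a behavioural metric (Ferns et al., 2004; Castro et al., 2021). This is a reasonable objective only if the metric fits into the available dimension, and if the embedding keeps the information needed to predict values.

Castro et al. (2023) studied both requirements for the kernel similarity metric, which they proved equal to the reduced MICo distance. Since KSMe is a squared Hilbert space distance, the Johnson–Lindenstrauss lemma embeds it in $O(\varepsilon^{-2}\log n)$ dimensions. This argument uses nothing else about the decision process, and it leaves two questions open:

1. Must the dimension grow with the number of states, and how should it depend on the accuracy and the discount factor?
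2. How much of the value function survives in a low-dimensional embedding?

We answer both by working with the distributions of future rewards. Write $H=1/(1-\gamma)$, take rewards in $[0,1]$, and let $d$ denote KSMe. Our contributions are the following.

- We prove the sharp bound $|V^\pi(x)-V^\pi(y)|^2\le H\,d(x,y)$, and show that the additive bound of Castro et al. (2023) fails on four states (Section 3.2).
- We improve the embedding error from $\varepsilon\,d(x,y)$ to $\varepsilon\min\{d(x,y),8H^2/k\}$ using $k+1$ further coordinates, one of which is $V^\pi/\sqrt H$ (Section 3.3).
- We construct an embedding with error $\delta H$ in at most $300H\delta^{-2/3}$ dimensions, for any number of states. The earlier theorem gives $O(\delta^{-2}\log n)$ dimensions for this accuracy (Section 3.4).
- We prove a matching lower bound. For $n$ states and $m\le\sqrt n/6$ dimensions, we also determine the optimal error within a factor $O(\sqrt{\log(6m)})$ (Section 3.5).

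## 2 Background

### 2.1 Markov decision processes

Fix a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, and a policy $\pi$. Let $(X_t)_{t\ge0}$ be the resulting Markov chain, $\mathcal P^\pi_x$ its transition law from $x$, and $r(x)$ the expected immediate reward. The value function is
$$V^\pi(x)=\sum_{t\ge0}\gamma^t\,\mathbb E_x\,r(X_t).$$
We assume $r(x)\in[0,1]$. This loses no generality, because the distances below are invariant under translation of the rewards and scale linearly with them. We write $[k]=\{1,\dots,k\}$, and $c,C$ denote positive absolute constants.

### 2.2 The kernel similarity metric

The MICo distance (Castro et al., 2021) is the unique solution of
$$U^\pi(x,y)=|r(x)-r(y)|+\gamma\,\mathbb E\,U^\pi(X',Y'),$$
where $X'\sim\mathcal P^\pi_x$ and $Y'\sim\mathcal P^\pi_y$ are independent. Castro et al. (2023) define KSMe through a positive definite kernel and prove that it equals
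$$d(x,y)=U^\pi(x,y)-\tfrac12\big(U^\pi(x,x)+U^\pi(y,y)\big).$$
We use this expression throughout. For $\phi:\mathcal X\to\mathbb R^m$, put
$$\operatorname{err}_\phi(x,y)=\big|\,\|\phi(x)-\phi(y)\|^2-d(x,y)\,\big|.$$

**Theorem 1 (Castro et al., 2023).** *Suppose there are $n\ge2$ states after identifying those at distance zero. For every $\varepsilon\in(0,1)$ there is an embedding in $O(\varepsilon^{-2}\log n)$ dimensions with $\operatorname{err}_\phi(x,y)\le\varepsilon\,d(x,y)$ for all $x,y$.*

### 2.3 Prior work on embeddings and widths

**Definition 2.** Let $J(n,\varepsilon)$ be the least dimension into which every set of at most $n$ points of a Hilbert space can be mapped with all squared distances preserved within factors $1\pm\varepsilon$.

Theorem 1 rests on the bound $J(n,\varepsilon)=O(\varepsilon^{-2}\log n)$ of Johnson and Lindenstrauss (1984). For $n\ge2$ and $\varepsilon<1/2$, it is now known that
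$$J(n,\varepsilon)=\Theta\big(\min\{n,\ \varepsilon^{-2}\log(2+\varepsilon^2n)\}\big).$$
The lower bound is due to Larsen and Nelson (2017) and Alon and Klartag (2017), and the upper bound to Jain (2026).

Our upper bounds approximate the scalar kernel $\min(a,b)$. Finite feature maps for this kernel appear in Maji and Berg (2009), and Kahane (1981) embedded $|a-b|$ as a squared Euclidean distance with relative error $O(1/m)$. The rate $m^{-3/2}$ for uniform low-rank approximation, and the use of nearly orthogonal vectors at fine scales, come from the theory of widths of Sobolev classes (Ismagilov, 1974; Gluskin, 1974). Lemma 7 is an explicit positive semidefinite form of that idea.

Our lower bound concerns products of cross-polytopes. For a single factor it follows from the bound of Welch (1974). For many factors, the closest result we know is that of Malykhin and Ryutin (2016), who show that such a product is far, in a mixed norm, from every linear subspace of half the dimension. We need a bound for inner products in which both arguments are encoded nonlinearly. Proving it is the main technical step of this paper.

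In reinforcement learning, Pavse et al. (2025) adapt KSMe to offline policy evaluation. They state a value bound with an additive constant, and name the removal of that constant as a direction for future work.

## 3 Embedding kernel similarity metrics

We first express $d$ and $V^\pi$ in a Hilbert space that depends only on $\gamma$. We then derive the value bound and two embeddings, and finish with the lower bound.

### 3.1 A closed form

Let $\mathcal H$ be the Hilbert space of functions on $\{0,1,\dots\}\times[0,1]$ with inner product
$$\langle F,G\rangle=\sum_{t\ge0}\gamma^t\int_0^1F(t,z)G(t,z)\,dz.$$
The constant function $\mathbf 1$ has squared norm $H$. Define
$$\Psi_x(t,z)=\mathbb P_x\big(r(X_t)>z\big).$$
The next statement applies the classical identity between the energy and Cramér distances (see Székely and Rizzo, 2013) at each time step.

**Proposition 3.** *For all $x,y$, we have $d(x,y)=\|\Psi_x-\Psi_y\|^2$ and $V^\pi(x)=\langle\Psi_x,\mathbf 1\rangle$. In particular, $0\le d\le H$.*

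*Proof.* The formula for $V^\pi$ is the tail formula for an expectation. Unrolling the equation for $U^\pi$ gives
$$U^\pi(x,y)=\sum_{t\ge0}\gamma^t\,\mathbb E|r(X_t)-r(Y_t)|,$$
for independent chains started at $x$ and $y$. For $a,b\in[0,1]$,
$$|a-b|=a+b-2\int_0^1 1_{z<a}1_{z<b}\,dz.$$
Hence $U^\pi(x,y)=V^\pi(x)+V^\pi(y)-2\langle\Psi_x,\Psi_y\rangle$. Subtracting the diagonal terms gives the formula for $d$. The last claim holds because $0\le\Psi_x\le1$. ∎

### 3.2 A sharp value function upper bound

**Corollary 4.** *For all $x,y$,*
$$|V^\pi(x)-V^\pi(y)|\le\sqrt{H\,d(x,y)}.$$
*The constant is optimal for every $\gamma$.*

*Proof.* Apply Cauchy–Schwarz to $\langle\Psi_x-\Psi_y,\mathbf 1\rangle$. Two absorbing states with rewards $0$ and $1$ give equality. ∎

Section 3.3 of Castro et al. (2023) states instead that
$$|V^\pi(x)-V^\pi(y)|\le d(x,y)+\tfrac12\sum_{t\ge0}\gamma^t\big(\Delta_t(x)+\Delta_t(y)\big).\tag{1}$$
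Here $\Delta_t(x)$ is the expected absolute reward difference between two conditionally independent successors of $X_t$, with $X_0=x$. This inequality does not hold in general.

**Example 1.** Take states $x,w,y,z$, where $z$ has reward $1$ and the others have reward $0$. The states $y,z$ are absorbing, and $w$ moves to $z$. The state $x$ moves to $w$ with probability $p\in(0,1)$, and otherwise to $y$.

All successors of any given state have the same reward, so every $\Delta_t$ vanishes. However, Proposition 3 gives
$$V^\pi(x)-V^\pi(y)=p\gamma^2H,\qquad d(x,y)=p^2\gamma^2H,$$
which contradicts (1). Letting $p\to0$ also shows that the exponent $1/2$ in Corollary 4 cannot be increased.

The induction given for (1) applies the MICo recursion to the reduced distance, and so omits the self-distance terms. The equivalence and embedding theorems of that paper do not depend on (1).

### 3.3 Relative error bounds

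If only relative error is considered, KSMe is as hard to embed as an arbitrary Euclidean configuration.

**Proposition 5.** *The squared distances among any $n\ge2$ Euclidean points are, up to a common factor, the KSMe distances among $n$ states of an MDP with $2n$ states.*

*Proof.* Place the points in $\mathbb R^l$, where $l=n-1$. Take $n$ absorbing states with rewards $0,1/l,\dots,1$. For each point $v$, add a state $x_v$ with reward zero that jumps to an absorbing state. Let the reward of that absorbing state be at least $j/l$ with probability $1-j/n+\lambda v_j$, for $j\in[l]$. For small $\lambda>0$ these are valid tail probabilities. Proposition 3 gives $d(x_v,x_{v'})=\gamma H\lambda^2\|v-v'\|^2/l$. ∎

The optimal dimension for relative error $\varepsilon$ therefore lies between $J(\lfloor n/2\rfloor,\varepsilon)$ and $J(n,\varepsilon)$. The distances in this construction are very small, and larger ones can be preserved much more accurately. Call $\phi$ **value-preserving** if its first coordinate is $V^\pi/\sqrt H$. Such an embedding satisfies
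$$|V^\pi(x)-V^\pi(y)|\le\sqrt H\,\|\phi(x)-\phi(y)\|$$
with no loss from the reduction in dimension.

**Theorem 6.** *Let $n$ be as in Theorem 1, let $\varepsilon\in(0,1)$, and let $k\ge0$ be an integer. There is a value-preserving embedding in $J(n,\varepsilon)+k+1$ dimensions such that, for all $x,y$,*
$$\operatorname{err}_\phi(x,y)\le\varepsilon\min\Big\{d(x,y),\ \frac{8H^2}{k}\Big\}.$$
*For $k=0$, the second term is read as infinity.*

*Proof.* Put $Q=k/(2H)$ and $q_t=\lfloor Q\gamma^{t/2}\rfloor$. Whenever $q_t\ge1$, divide $\{t\}\times[0,1]$ into $q_t$ equal intervals. Let $W\subset\mathcal H$ be spanned by their indicators and by $\mathbf 1$. Since $\sum_t\gamma^{t/2}\le2H$, we have $\dim W\le k+1$.

Suppose $k\ge1$. Averaging $1_{[0,a)}$ over $q$ equal intervals changes it on at most one interval, and causes an $L^2$ error of at most $1/(2\sqrt q)$. The function $\Psi_x(t,\cdot)$ is a mixture of such indicators, so it obeys the same bound. Thus $(\Psi_x-\Psi_y)(t,\cdot)$ is approximated with squared error at most $1/q_t$ when $q_t\ge1$. When $q_t=0$, the zero function has squared error at most $1$. Both bounds are at most $2/(Q\gamma^{t/2})$, so
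$$\|P_{W^\perp}(\Psi_x-\Psi_y)\|^2\le\frac2Q\sum_t\gamma^{t/2}\le\frac{8H^2}{k}.$$
For every $k\ge0$, the left side is also at most $d(x,y)$.

Now record $P_W\Psi_x$ exactly, in an orthonormal basis that starts with $\mathbf 1/\sqrt H$. Append an embedding of the at most $n$ points $P_{W^\perp}\Psi_x$ in $J(n,\varepsilon)$ dimensions. The error is at most $\varepsilon\|P_{W^\perp}(\Psi_x-\Psi_y)\|^2$, and the first coordinate is $V^\pi(x)/\sqrt H$. ∎

### 3.4 Embeddings independent of the number of states

Discarding the component in $W^\perp$ would give error $\delta H$ in $O(H/\delta)$ dimensions. The optimal exponent requires compressing the fine scales instead, which the following lemma does.

**Lemma 7.** *For every real $Q\ge1$ there is a map $f_Q:[0,1]\to\mathbb R^l$, with $l\le5Q$, such that the first coordinate of $f_Q(a)$ is $a$ and*
$$|\langle f_Q(a),f_Q(b)\rangle-\min(a,b)|\le10Q^{-3/2}\qquad\text{for all }a,b\in[0,1].$$

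*Proof.* Let $S_{j,i}(a)$, for $j\ge0$ and $i\in[2^j]$, be the coefficients of $1_{[0,a)}$ on the normalised Haar functions. Parseval's identity gives
$$\min(a,b)=ab+\sum_{j,i}S_{j,i}(a)S_{j,i}(b).$$
For each $a$ and $j$, at most one coefficient is nonzero, and its absolute value is at most $2^{-j/2-1}$.

Choose $q=2^{j_0}\in(Q/2,Q]$. The first $q$ coordinates of $f_Q(a)$ are $a$ and the $S_{j,i}(a)$ with $j<j_0$. If $q\ge2$, choose an odd prime $p\in(q,2q)$ and consider the $p^2$ unit vectors
$$p^{-1/2}\big(e^{2\pi\mathrm i(\alpha s^2+\beta s)/p}\big)_{s\in[p]}\in\mathbb C^p\cong\mathbb R^{2p},\qquad\alpha,\beta\in[p].$$
By the evaluation of quadratic Gauss sums, distinct vectors have inner product at most $p^{-1/2}$ in absolute value (cf. Alltop, 1980). Assign distinct vectors $u_{j,i}$ to the fewer than $q^2$ indices with $j_0\le j<2j_0$, and append $\sum S_{j,i}(a)u_{j,i}$, summed over those indices. The dimension is at most $5q$.

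The only errors come from cross terms in the appended vector and from the omitted levels $j\ge2j_0$. Their total is at most
$$q^{-1/2}\Big(\sum_{j\ge j_0}2^{-j/2-1}\Big)^2+\sum_{j\ge2j_0}2^{-j-2}\le3q^{-3/2}+\tfrac12q^{-2}\le10Q^{-3/2}.\qquad∎$$

**Theorem 8.** *For every MDP, policy and $\delta\in(0,1]$, there is a value-preserving embedding in at most $300H\delta^{-2/3}$ dimensions with $\operatorname{err}_\phi(x,y)\le\delta H$ for all $x,y$.*

*Proof.* Put $Q=(100/\delta)^{2/3}$ and $Q_t=Q\gamma^{2t/5}$. Let $T$ be the first time with $Q_T<1$, and let $\mathbf 1_{\ge T}\in\mathcal H$ be the indicator of $\{t\ge T\}$. Define
$$\phi(x)=\left(\Big(\gamma^{t/2}\,\mathbb E_x f_{Q_t}(r(X_t))\Big)_{t<T},\ \ \frac{\langle\Psi_x,\mathbf 1_{\ge T}\rangle}{\|\mathbf 1_{\ge T}\|}\right).$$
Concavity gives $\gamma^{2/5}\le1-2/(5H)$, and hence $\sum_t\gamma^{2t/5}\le5H/2$. The dimension is therefore at most $1+25HQ/2\le300H\delta^{-2/3}$.

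Fix $x,y$, and let $\mu_t$ be the difference between the laws of $r(X_t)$ from these two states. This signed measure has total variation norm at most $2$, and
$$\int_0^1(\Psi_x-\Psi_y)(t,z)^2\,dz=\iint\min(a,b)\,d\mu_t(a)\,d\mu_t(b).$$
By Lemma 7, each time $t<T$ contributes an error of at most $40\gamma^tQ_t^{-3/2}$.

The contribution of the times $t\ge T$ to $d(x,y)$ lies in $[0,\sum_{t\ge T}\gamma^t]$. By Cauchy–Schwarz, so does the contribution of the last coordinate to $\|\phi(x)-\phi(y)\|^2$. As $Q_t<1$ for these times,
$$\operatorname{err}_\phi(x,y)\le40\sum_{t\ge0}\gamma^tQ_t^{-3/2}=40Q^{-3/2}\sum_{t\ge0}\gamma^{2t/5}\le\delta H.$$

Finally, let $w$ have entry $\gamma^{t/2}$ at the first coordinate of block $t$, entry $\|\mathbf 1_{\ge T}\|$ at the last coordinate, and zeros elsewhere. Then $\langle w,\phi(x)\rangle=V^\pi(x)$ and $\|w\|^2=H$. An orthogonal change of coordinates makes $\phi$ value-preserving. ∎

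### 3.5 A matching lower bound

Partition a set $I$ into blocks $I_1,\dots,I_B$ of size $N$. Let $\mathcal S\subset\mathbb R^I$ consist of the vectors that have exactly one nonzero entry in each block, equal to $\pm1$. These are the $(2N)^B$ vertices of a product of cross-polytopes. The following lemma is proved in Appendix A.

**Lemma 9.** *There is an absolute constant $c_0>0$ such that, if $m\le BN/2$ and $f:\mathcal S\to\mathbb R^m$ satisfies $f(-u)=-f(u)$, then*
$$\max_{u,v\in\mathcal S}|\langle f(u),f(v)\rangle-\langle u,v\rangle|\ge c_0\frac{B}{\sqrt N}.$$

We can now state our main result. For fixed $\gamma$, define the optimal normalised error
$$\mathcal E(n,m)=\sup\ \inf_{\phi:\mathcal X\to\mathbb R^m}\ \max_{x,y}\ \frac{\operatorname{err}_\phi(x,y)}H,$$
where the supremum is over MDPs with at most $n$ states and over policies. Put
$$F(L)=\min\Big\{1,\frac Hm\Big\}\sqrt{\frac{\min\{m,H,L\}}m}.$$

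**Theorem 10.** *For every $\gamma\in(0,1)$, $m\ge1$ and $n\ge36m^2$,*
$$c\,F\Big(\frac{\log n}{\log(6m)}\Big)\le\mathcal E(n,m)\le C\,F(\log n).$$
*The lower bound holds already for deterministic MDPs with one action. In particular,*
$$\sup_n\mathcal E(n,m)=\Theta\big(\min\{1,(H/m)^{3/2}\}\big).$$
*For $\delta$ below an absolute constant, the least dimension that gives error $\delta H$ for all MDPs is $\Theta(H\delta^{-2/3})$. All implied constants are absolute.*

*Proof.* **Upper bound.** A constant embedding has normalised error at most $1$. This settles the case where $m$ is the smallest of $m,H,\log n$. If $H$ is the smallest, use Theorem 8 with $\delta=(300H/m)^{3/2}$, or a constant embedding if this number exceeds $1$.

Suppose $\log n$ is the smallest. If $m$ exceeds a sufficiently large constant multiple of $\log n$, choose $\varepsilon=O(\sqrt{\log n/m})$ with $J(n,\varepsilon)\le m/3$. Theorem 6 with $k=\lfloor m/3\rfloor$ gives normalised error at most $\varepsilon\min\{1,8H/k\}=O(F(\log n))$. Otherwise $F(\log n)$ is bounded below by an absolute constant, and a constant embedding suffices.

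**The hard MDP.** Let $T$ be the largest power of two not exceeding $\min\{H,m\}$. Let $B$ be the largest power of two not exceeding $\min\{T,\log n/(2\log(6m))\}$. Set
$$\ell=T/B,\qquad G=\lceil2m/T\rceil,\qquad N=\ell G,$$
so that $2m\le BN=TG\le3m$. Identify each block of $I$ with $[\ell]\times[G]$. Since $\ell$ is a power of two, there is a Hadamard matrix $(\omega_{\alpha\beta})\in\{\pm1\}^{\ell\times\ell}$.

The states are the pairs $(u,t)$ with $u\in\mathcal S$ and $0\le t<T$. The state $(u,t)$ moves to $(u,t+1\bmod T)$. There are $T(2N)^B\le(6m)^{2B}\le n$ states.

Write $t=(i-1)\ell+\beta-1$ with $i\in[B]$ and $\beta\in[\ell]$. If block $i$ of $u$ has sign $\sigma$ at position $(\alpha,g)$, set
$$r(u,t)=\frac1G\Big(g-\frac12+\frac12\sigma\omega_{\alpha\beta}\gamma^{T-1-t}\Big)\in[0,1].$$

Let $D_u=\Psi_{(u,0)}-\Psi_{(-u,0)}$. At times congruent to $t$ modulo $T$, the function $D_u$ is $\sigma\omega_{\alpha\beta}$ times the indicator of an interval of length $\gamma^{T-1-t}/G$ centred at $(g-\frac12)/G$. These times have total weight $\gamma^t/(1-\gamma^T)$. Intervals with different $g$ are disjoint, and the rows of $\omega$ are orthogonal. Therefore
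$$\langle D_u,D_v\rangle=\kappa\langle u,v\rangle,\qquad\kappa=\frac{\ell\,\gamma^{T-1}}{G(1-\gamma^T)}.$$
We have $\gamma^{T-1}\ge(1-1/H)^{H-1}\ge1/e$ and $1-\gamma^T\le T/H$, so $\kappa B\ge H/(eG)$.

**Lower bound.** Suppose $\phi:\mathcal X\to\mathbb R^m$ has error at most $\delta H$ on every pair. Define the odd map
$$f(u)=\kappa^{-1/2}\big(\phi(u,0)-\phi(-u,0)\big).$$
Apply the identity
$$2\langle p-p',q-q'\rangle=\|p-q'\|^2+\|p'-q\|^2-\|p-q\|^2-\|p'-q'\|^2$$
in both $\mathbb R^m$ and $\mathcal H$. It shows that $f$ preserves inner products within $2\delta H/\kappa$. Lemma 9 now gives
$$\delta\ge\frac{c_0\kappa B}{2H\sqrt N}\ge\frac{c_0}{2eG\sqrt N}\ge\frac{c_0}{2e}\cdot\frac T{3m}\sqrt{\frac B{3m}}.$$
The choices of $T$ and $B$ yield the stated lower bound.

Letting $n\to\infty$ gives the order of $\sup_n\mathcal E(n,m)$. For small $\delta$, this rules out $m\le H$ and then forces $m\ge cH\delta^{-2/3}$. Theorem 8 gives the converse. ∎

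## 4 Discussion

Theorem 1 gives normalised error $O(\sqrt{\log n/m})$. Theorem 10 improves this in two ways: $\log n$ is capped at $H$, and a further factor $H/m$ appears once the dimension exceeds the horizon. The hard instances are deterministic and have one action. On them, KSMe coincides with the MICo distance and the bisimulation metric, so the lower bound applies to squared Euclidean approximations of those distances as well.

The guarantee of Theorem 8 is additive. By Proposition 5, no purely relative guarantee can be independent of $n$. The two bounds of Theorem 10 match when $\log n\ge\min\{m,H\}\log(6m)$, and also when $H$ is bounded. For other $n\ge36m^2$, a gap of at most $O(\sqrt{\log(6m)})$ remains. All our results concern what an embedding can represent, and we make no claim about convergence of the losses used to learn one.

## 5 Conclusion

At a fixed additive accuracy, the dimension needed to represent KSMe is controlled by the horizon, however many states there are. Its optimal order is $H\delta^{-2/3}$. This order is attained by features that are expectations of fixed functions of future rewards, and the value function is an exact linear function of them.

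## References

- W. O. Alltop. Complex sequences with low periodic correlations. *IEEE Trans. Inf. Theory*, 1980.
- N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- P. S. Castro, T. Kastner, P. Panangaden and M. Rowland. MICo: Improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*, 2021.
- P. S. Castro, T. Kastner, P. Panangaden and M. Rowland. A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*, 2023. arXiv:2310.19804.
- N. Ferns, P. Panangaden and D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
- E. D. Gluskin. On a problem concerning diameters. *Dokl. Akad. Nauk SSSR*, 1974.
- U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.
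- R. S. Ismagilov. Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. *Russian Math. Surveys*, 1974.
- V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- J.-P. Kahane. Hélices et quasi-hélices. *Mathematical Analysis and Applications, Part B*, 1981.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
- K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
- S. Maji and A. C. Berg. Max-margin additive classifiers for detection. *ICCV*, 2009.
- Yu. V. Malykhin and K. S. Ryutin. Product of octahedra is badly approximated in the $\ell_{2,1}$-metric. arXiv:1606.00738, 2016.
- B. S. Pavse, Y. Chen, Q. Xie and J. P. Hanna. Stable offline value function learning with bisimulation-based representations. *ICML*, 2025.
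- G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.
- L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

## A Technical results for the lower bound

We prove Lemma 9 by testing $f$ on correlated random inputs. Call a random pair $(\xi,\zeta)$ **admissible** if both vectors are uniform on $\mathcal S$ and
$$\mathbb E\|\mathbb E[\zeta\mid\xi]\|^2\le B/N,\qquad\mathbb E\|\mathbb E[\xi\mid\zeta]\|^2\le B/N.$$
Let $\mathcal C$ be the set of matrices $N^2\,\mathbb E[\xi\zeta^\top]$ arising from admissible pairs. We write
$$\xi=\sum_i\sigma_ie_{a_i},\qquad\zeta=\sum_j\tau_je_{b_j},$$
with positions $a_i\in I_i$, $b_j\in I_j$ and signs $\sigma_i,\tau_j$.

The first lemma replaces $f$ by a linear map on all admissible pairs at once. The next two show that $\mathcal C$ is rich enough to detect the kernel of that map.

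**Lemma 11.** *Suppose $f:\mathcal S\to\mathbb R^m$ is odd and preserves all inner products within $\eta B$. There is a linear map $A:\mathbb R^I\to\mathbb R^m$ such that every admissible pair satisfies*
$$|\mathbb E\langle A\xi,A\zeta\rangle-\mathbb E\langle\xi,\zeta\rangle|\le\big(12\eta+5\sqrt{\eta/N}\big)B.$$

*Proof.* Write $f=\sum_{k=0}^Bf_k$ for the orthogonal Hoeffding decomposition under the uniform measure, where $f_k$ collects the components indexed by sets of $k$ blocks. Oddness gives $f_0=0$. Each one-block component is an odd function on $\{\pm e_a:a\in I_i\}$, so $f_1$ is the restriction of a linear map $A$.

Put $w_k=\mathbb E\|f_k(\xi)\|^2$. Form $\xi'$ by resampling each block of $\xi$ independently with probability $1/2$. Then $\mathbb E\langle\xi,\xi'\rangle=B/2$, so
$$\sum_k2^{-k}w_k=\mathbb E\langle f(\xi),f(\xi')\rangle\ge B/2-\eta B,\qquad\sum_kw_k\le B+\eta B.$$
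Subtracting the first inequality from half the second gives $\frac14\sum_{k\ge2}w_k\le\frac32\eta B$. Thus $g=f-A$ satisfies $\mathbb E\|g(\xi)\|^2\le6\eta B$.

Now let $(\xi,\zeta)$ be admissible. Applying the hypothesis to two conditionally independent copies of $\zeta$ given $\xi$ yields
$$\|\mathbb E[f(\zeta)\mid\xi]\|^2\le\|\mathbb E[\zeta\mid\xi]\|^2+\eta B.$$
By Cauchy–Schwarz, $|\mathbb E\langle g(\xi),f(\zeta)\rangle|\le B\sqrt{6\eta(\eta+1/N)}$. The same bound holds with $\xi$ and $\zeta$ exchanged. Finally,
$$\langle A\xi,A\zeta\rangle=\langle f(\xi),f(\zeta)\rangle-\langle g(\xi),f(\zeta)\rangle-\langle f(\xi),g(\zeta)\rangle+\langle g(\xi),g(\zeta)\rangle.$$
The required difference is therefore at most $7\eta B+2B\sqrt{6\eta(\eta+1/N)}$, which implies the claim. ∎

Let $\nu$ give mass $1/N$ to each point of $I$, so that each block has mass one. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. A matrix $k:I\times I\to\mathbb R$ acts on $L^2(\nu)$ by $v\mapsto\int k(\cdot,b)v(b)\,d\nu(b)$, and we define
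$$\|k\|_\diamond=\max\Big\{\max_a\|k(a,\cdot)\|_\nu,\ \max_b\|k(\cdot,b)\|_\nu,\ \|k\|_{L^2(\nu)\to L^2(\nu)}\Big\}.$$

We realise the large entries of a matrix by correlating positions. The construction uses exponential clocks, a standard rounding device (see Buchbinder et al., 2013).

**Lemma 12.** *If every row and column of $s:I\times I\to\mathbb R$ has norm at most $1$ in both $L^1(\nu)$ and $L^2(\nu)$, then $s/2\in\mathcal C$.*

*Proof.* Take a left and a right copy of $I$. Attach to each left–right pair $(a,b)$ an exponential clock of rate $\lambda_{ab}=|s(a,b)|/N^2$, omitting clocks of rate zero. The total rate at each vertex is at most $1/N$. Add a private clock at each vertex to make it exactly $1/N$. All clocks are independent.

Each block, on either side, selects the earliest clock attached to its vertices and takes the corresponding vertex as its position. Distinct left blocks use disjoint sets of clocks, so the $a_i$ are independent and uniform. The same holds for the $b_j$.

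Call the clock $(a,b)$ *shared* if both its blocks select it. The clocks of these two blocks have total rate at most $2$, so this event has probability $p_{ab}\ge\lambda_{ab}/2$. The shared clocks form a matching between left and right blocks.

Given the clocks, assign to each matched pair of blocks two uniform signs with correlation
$$\rho_{ab}=\frac{s(a,b)}{2N^2p_{ab}}\in[-1,1].$$
Do this independently across pairs, and give unmatched blocks independent uniform signs. Each of $\sigma$ and $\tau$ is then uniform and independent of the clocks. Hence $\xi$ and $\zeta$ are uniform on $\mathcal S$, and $\mathbb E[\xi_a\zeta_b]=s(a,b)/(2N^2)$.

It remains to bound the conditional means. Given all left positions, block $i$ selects the clock $(a_i,b)$ with probability $N\lambda_{a_ib}$. Therefore $\mathbb E[\zeta_b\mid\xi]=\sum_i\sigma_i\theta_{ib}$, where $\theta_{ib}$ depends only on the left positions and $|\theta_{ib}|\le N\lambda_{a_ib}$. Averaging first over the signs gives
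$$\mathbb E\|\mathbb E[\zeta\mid\xi]\|^2\le N\sum_{a,b}\lambda_{ab}^2=\frac1N\iint s^2\,d\nu\,d\nu\le\frac BN.$$
The other condition follows by symmetry. ∎

We realise the small entries by correlating signs, using the sine transform from Krivine's (1979) proof of Grothendieck's inequality. Truncating singular values and later absorbing the remainder follows the method of Haagerup and Musat (2007).

**Lemma 13.** *If $\|h\|_\diamond\le1$ and all entries of $h$ have absolute value at most $1$, then $h=h'+h''$ with $h'/40\in\mathcal C$ and $\|h''\|_\diamond\le1/4$.*

*Proof.* Choose all positions $a_i,b_j$ independently and uniformly, and form the $B\times B$ matrix $M_{ij}=h(a_i,b_j)$. Split its singular value decomposition as $M=M'+M''$, where $M'$ contains the singular values at most $20$. Then
$$\|M'\|_{\rm op}\le20,\qquad\|M''z\|\le\tfrac1{20}\|M^\top Mz\|\quad\text{for all }z\in\mathbb R^B.\tag{2}$$
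For $a\in I_i$ and $b\in I_j$, define $h'(a,b)=\mathbb E[M'_{ij}\mid a_i=a,\,b_j=b]$. Define $h''$ from $M''$ in the same way, so that $h=h'+h''$.

**The coupling.** Let $\Gamma_{ij}=\sin(\pi M'_{ij}/80)$. An entrywise product is a submatrix of a Kronecker product, so the operator norm is submultiplicative under entrywise products. The sine series then gives $\|\Gamma\|_{\rm op}\le\sinh(\pi/4)<1$.

Given the positions, we can therefore draw two jointly Gaussian standard vectors with cross-covariance $\Gamma$. Let $\sigma,\tau$ be their vectors of signs. Then
$$\mathbb E[\sigma_i\tau_j\mid\text{positions}]=\tfrac2\pi\arcsin\Gamma_{ij}=M'_{ij}/40,$$
and so $N^2\,\mathbb E[\xi\zeta^\top]=h'/40$.

Given all positions, $\sigma$ is uniform. Thus $\xi$ is uniform on $\mathcal S$ and independent of $(b_j)_j$. It follows that $|\mathbb E[\zeta_b\mid\xi]|\le1/N$ for each $b$, and hence $\|\mathbb E[\zeta\mid\xi]\|^2\le B/N$. By symmetry, the pair is admissible.

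**A moment estimate.** Write $h_b=h(\cdot,b)$, and define the nonnegative quadratic forms
$$q_b(U)=\langle U,h_b\rangle_\nu^2+\int U^2h_b^2\,d\nu.$$
The column and entry bounds on $h$ give the first inequality below. The operator and row bounds give the second:
$$q_b(U)\le2\|U\|_\nu^2,\qquad\int q_b(U)\,d\nu(b)\le2\|U\|_\nu^2.\tag{3}$$

Suppose $z\in\mathbb R^B$ depends only on $(b_j)_j$, and put $U=\sum_jz_jh_{b_j}$. Then
$$(M^\top Mz)_j=\sum_iU(a_i)h_{b_j}(a_i).$$
Given $(b_j)_j$, this is a sum of independent terms. Its mean is $\langle U,h_{b_j}\rangle_\nu$, and its variance is at most $\int U^2h_{b_j}^2\,d\nu$. Therefore
$$\mathbb E\big[\|M^\top Mz\|^2\mid(b_j)_j\big]\le\sum_jq_{b_j}(U).\tag{4}$$

**Rows and columns of $h''$.** Fix $b\in I_j$, condition on $b_j=b$, and take $z=e_j$, so that $U=h_b$. Jensen's inequality and (2)–(4) give
$$\|h''(\cdot,b)\|_\nu^2\le\mathbb E\big[\|M''e_j\|^2\mid b_j=b\big]\le\frac1{400}\Big(q_b(h_b)+\int q_{b'}(h_b)\,d\nu(b')\Big)\le\frac4{400}.$$
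Transposing $h$ gives the same bound for rows.

**The operator norm of $h''$.** Let $\|v\|_\nu=1$ and take $z_j=v(b_j)$. Now $U=\sum_jv(b_j)h_{b_j}$ is a sum of independent vectors, so
$$\mathbb E\|U\|_\nu^2\le\Big\|\int v(b)h_b\,d\nu(b)\Big\|_\nu^2+\int v(b)^2\|h_b\|_\nu^2\,d\nu(b)\le2.$$
Let $U_j$ be obtained from $U$ by replacing $b_j$ with an independent copy $b_j'$. It has the same law as $U$ and is independent of $b_j$. Since $U=U_j+v(b_j)h_{b_j}-v(b_j')h_{b_j'}$, the first bound in (3) gives
$$q_{b_j}(U)\le3\big(q_{b_j}(U_j)+2v(b_j)^2+2v(b_j')^2\big).$$
The second bound gives $\sum_j\mathbb E\,q_{b_j}(U_j)=\mathbb E\int q_b(U)\,d\nu(b)\le4$. By (4),
$$\mathbb E\|M^\top Mz\|^2\le3(4+2+2)=24.$$
For any $w$ with $\|w\|_\nu=1$, Cauchy–Schwarz and (2) now yield
$$\Big|\iint w(a)h''(a,b)v(b)\,d\nu(a)\,d\nu(b)\Big|=\Big|\mathbb E\sum_iw(a_i)(M''z)_i\Big|\le\frac{\sqrt{24}}{20}<\frac14.\qquad∎$$

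**Proof of Lemma 9.** Let $\eta B$ be the largest inner product error of $f$. Take $A$ from Lemma 11, and put $\epsilon=12\eta+5\sqrt{\eta/N}$. The linear functional
$$\Lambda(k)=N^{-2}\sum_{a,b}(\mathrm{Id}-A^\top A)_{ab}\,k(a,b)$$
has absolute value at most $\epsilon B$ on $\mathcal C$. Let $\|\Lambda\|$ be its dual norm with respect to $\|\cdot\|_\diamond$. This is finite because the space is finite-dimensional.

Suppose $\|k\|_\diamond\le1$, and let $s=k\,1_{|k|>1}$. Since $|s|\le k^2$ and $s^2\le k^2$, Lemma 12 applies to $s$. The $L^1(\nu)$ bounds on its rows and columns also show, by Schur's test, that $s$ has operator norm at most $1$. Hence Lemma 13 applies to $h=(k-s)/2$, and
$$k=2\cdot\frac s2+80\cdot\frac{h'}{40}+2h'',\qquad\frac s2,\ \frac{h'}{40}\in\mathcal C,\qquad\|2h''\|_\diamond\le\frac12.$$
Taking the supremum over $k$ gives $\|\Lambda\|\le82\epsilon B+\|\Lambda\|/2$, so $\|\Lambda\|\le164\epsilon B$.

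Let $P$ be the orthogonal projection of $\mathbb R^I$ onto $\ker A$. Its rank is at least $BN/2$. Its rows and columns have Euclidean norm at most $1$, and $\sqrt NP$ acts on $L^2(\nu)$ with norm $N^{-1/2}$. Thus $\|\sqrt NP\|_\diamond\le1$, and
$$164\epsilon B\ge\Lambda(\sqrt NP)=N^{-3/2}\operatorname{tr}P\ge\frac B{2\sqrt N}.$$
With $\theta=\eta\sqrt N\ge\eta$, this implies $12\theta+5\sqrt\theta\ge1/328$. So $\theta$ is at least a positive absolute constant, as required. ∎
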